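# Scalar Mean Field Games with Complementarities and Limited Recall: Vanishing Common Noise and Critical Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vanishing common noise can select an equilibrium of a mean field game. This paper asks how much of that noise the agents must remember. We study a scalar model with linear dynamics, quadratic control cost, and bounded Lipschitz strategic complementarities. The control at time $t$ uses only the path of the common Brownian noise on a window $[\ell(t),t]$. For all but countably many initial means, we identify the zero-noise limits of the largest and smallest equilibria. They are the largest and smallest deterministic equilibria whose potential cannot be lowered by a change confined to one window. Perfect recall therefore selects the global minimizer, whereas with only the current observation both extremal equilibria persist. For terminal coupling and sliding windows, each stable equilibrium survives below an explicit recall threshold and is eliminated above it. In an example with horizon $T$ and small initial mean $m_0>0$, the critical window length is $T-m_0$. Within this class of games, common noise always restores uniqueness if and only if recall is perfect. The proofs use a reflection coupling inside a window and hypercontractivity between windows.

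## 1. Introduction

Mean field game (MFG) theory, founded by Lasry and Lions [15] and by Huang, Malhamé, and Caines [12], replaces a large population with a representative agent and a consistency condition. When agents gain from moving with the crowd, that condition can have several solutions. One way to choose among them is to add a common noise, which may restore uniqueness, and then let its intensity tend to zero.

This program has been carried out in several models. Foguen Tchuendom [10] restores uniqueness in a scalar linear-quadratic game, and Delarue and Foguen Tchuendom [8] compute the zero-noise limit in an example. Cecchin and Delarue [5] show that a vanishing common noise selects the minimizers of the potential in finite state potential games. Cecchin and Dianetti [6] obtain selection of minimizers in linear-quadratic potential games. Daudin, Jackson, and Seeger [7] obtain it for the finite-player limit of submodular potential games with generic initial data. In economics, Frankel and Pauzner [11] and Burdzy, Frankel, and Pauzner [3] derive selection from aggregate shocks by a contagion argument.

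In these studies, agents know the state of the population or the history of the noise that determines it. Zhang, Zhang, and Yao [21] study MFGs without perfect recall (WPR), in which the control reads only the current value $y_t$ of a signal. They prove existence under stability assumptions and compare WPR with perfect recall (PR) in a uniquely solvable interbank model. Their sequel [22] proves uniqueness for major-minor games under a small-gain condition. The comparison in [21] suggests a question that, to our knowledge, has not been studied: does common noise still select an equilibrium when the agents forget it, and if not, how much must they remember? We interpolate between the two information structures by

$$\mathcal G_t=\sigma\big(y_s:\ \ell(t)\le s\le t\big).$$

This family is generally not a filtration, and the population mean is generally not $\mathcal G_t$-measurable. The parabolic equation that gives uniqueness under PR is therefore unavailable. Moreover, contagion starts from very unlikely paths of the noise, so estimates that hold only with high probability do not suffice.

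We answer the question for a scalar interbank model with strategic complementarities, under Assumptions (H0) and (H1) below. The guiding idea is that decisions at different times can be coordinated on a rare event only if those times lie in one window. Accordingly, we call a deterministic equilibrium a *window minimizer* if no change supported in a single window lowers the potential.

The paper makes three contributions. First, we show that common noise forces optimality on windows. At every positive noise intensity, each equilibrium minimizes the expected potential among admissible changes on the final window. A version with a barrier term treats the earlier windows, whose rare events can influence later decisions.

Second, we determine the zero-noise limit for every continuous nondecreasing $\ell$. Outside a countable set of initial means, the largest and smallest equilibria converge to the largest and smallest window minimizers (Theorem 5.4). For these initial means, the equilibrium set shrinks to a point exactly when there is one window minimizer. The known selection of the global minimizer is the case $\ell\equiv0$.

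Third, for terminal coupling and sliding windows, we compute the recall threshold at which each stable equilibrium is eliminated (Theorem 6.1). We also show that any forgetting at all breaks the restoration of uniqueness in some game of the class. Angeletos and Lian [2] find an opposite effect in a monetary model, where memory frictions remove equilibria.

Several tools are borrowed. The lattice arguments follow Topkis [19]; see Dianetti, Ferrari, Fischer, and Nendel [9] for MFGs. We use reflection coupling as in Lindvall and Rogers [16]. Deriving minimality from an ordered continuous family of solutions is the classical field method, used for instance by Alberti, Ambrosio, and Cabré [1]. Bounding contagion by a potential comes from Ui [20] and Oyama and Takahashi [18], who study robustness in the sense of Kajii and Morris [13]. Their arguments use a global optimizer of the potential. Here hypercontractivity shows that optimality on windows is enough.

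The model is set up in Section 2. Section 3 introduces window minimizers, Section 4 proves optimality on a window, and Section 5 identifies the limit. Section 6 computes the critical recall. The appendices contain the proofs.

## 2. Problem Statement

Fix $T>0$. Let $y$ and $W$ be independent one-dimensional standard Brownian motions, and let $\mathbb F^Y$ be the filtration of $y$. The initial state is $x_0=m_0+\zeta_0$, where $\zeta_0$ is centered, square-integrable, and independent of $(y,W)$. We vary $m_0\in\mathbb R$ and keep $\zeta_0$ fixed.

### 2.1. System Dynamics and Recall Windows

Let $\ell$ be continuous and nondecreasing on $[0,T]$, with $0\le\ell(t)\le t$, and define $\mathcal G_t$ as above. The choice $\ell\equiv0$ is PR, and $\ell(t)=t$ is the WPR structure of [21]. The choice $\ell(t)=(t-\delta)^+$ is a *sliding window* of length $\delta\in[0,T]$.

A process $u$ is *admissible* if it is a jointly Borel function of $(t,y)$, each $u_t$ is $\mathcal G_t$-measurable, and $\mathbb E\int_0^Tu_t^2dt<\infty$. Inequalities between processes are meant $dt\otimes d\mathbb P$-almost everywhere.

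Let $\mu$ be a continuous $\mathbb F^Y$-adapted flow in $\mathcal P_2(\mathbb R)$ with $\mathbb E\sup_t\int x^2\mu_t(dx)<\infty$, and let $m_t$ be the mean of $\mu_t$. Following [4, 21], the reserve of the representative bank satisfies

$$dx_t=[a(m_t-x_t)+u_t]\,dt+\sigma\,dW_t+\varepsilon\,dy_t,\tag{2.1}$$

where $a,\sigma\ge0$ and $\varepsilon>0$. The bank minimizes

$$\mathbb E\Big[\int_0^T\Big(\tfrac12u_t^2+\mathsf c(t,x_t,\mu_t)\Big)dt+\mathsf c_T(x_T,\mu_T)\Big]\tag{2.2}$$

over admissible $u$. An *equilibrium* is a pair $(u,\mu)$ in which $u$ is optimal and $\mu_t=\mathcal L(x_t\mid\mathcal F_t^Y)$. As in [21], the bank observes neither $x_t$ nor $m_t$.

Let $d\zeta_t=-a\zeta_tdt+\sigma dW_t$ and $\nu_t^m:=\mathcal L(m+\zeta_t)$. Define the averaged marginal rewards

$$f(t,m):=-e^{-at}\,\mathbb E\,\partial_x\mathsf c(t,m+\zeta_t,\nu_t^m),\qquad g(m):=-e^{-aT}\,\mathbb E\,\partial_x\mathsf c_T(m+\zeta_T,\nu_T^m).$$

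**Assumption (H0) [Individual Convexity]:** The costs $\mathsf c$ and $\mathsf c_T$ are continuous, grow at most quadratically in $|x|+\mathcal W_2(\mu,\delta_0)$, and are convex and continuously differentiable in $x$.

**Assumption (H1) [Strategic Complementarity]:** The functions $f$ and $g$ are bounded. They are nondecreasing and Lipschitz in $m$, uniformly in $t$.

Every continuous pair $(f,g)$ satisfying (H1) occurs. Writing $\bar\mu$ for the mean of $\mu$, take $\mathsf c=\frac{\mathsf Q}{2}(\bar\mu-x)^2-e^{at}xf(t,\bar\mu)$ with $\mathsf Q\ge0$, and $\mathsf c_T=-e^{aT}xg(\bar\mu)$.

The model differs from the example of [21] in two main respects. The signal is the common shock itself, and reserves become more attractive when the population holds more of them. The second feature permits multiple equilibria.

### 2.2. Equivalent Formulation via the Conditional Mean

Set $\lambda(dt):=e^{at}dt$ and $\Lambda:=\lambda([0,T])$. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ refer to $\lambda$. Real numbers are identified with constant paths. For $q\in L^2(\lambda)$ and a continuous path $w$, put

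$$X_s^{q,w}:=w_s+\int_0^sq\,d\lambda,\qquad D_t(q,w):=\int_t^Tf(s,X_s^{q,w})\,ds+g(X_T^{q,w}).\tag{2.3}$$

Fix positive constants $M\ge T\|f\|_\infty+\|g\|_\infty$ and $L\ge T\operatorname{Lip}f+\operatorname{Lip}g$. Then $D$ is nondecreasing in $(q,w)$, and

$$|D_t|\le M,\qquad D_t(q,w)-D_t(q',w')\le L\big(\|(q-q')^+\|_1+\|w-w'\|_\infty\big).\tag{2.4}$$

**Proposition 2.1.** *Under (H0) and (H1), the equilibrium controls are exactly the processes $u_t=e^{at}p_t$, where $p$ is admissible and*

$$p_t=\mathbb E\big[D_t(p,m_0+\varepsilon y)\mid\mathcal G_t\big].\tag{2.5}$$

*The corresponding conditional mean is $m=X^{p,m_0+\varepsilon y}$.*

*Proof.* See Appendix A.1.

We also call $p$ an equilibrium. A *deterministic equilibrium* is a solution of the noiseless equation $q=D(q,m_0)$.

We need a localized form of (2.5). Let $I\subset[0,T]$ be an interval, let $U$ be deterministic with $|U|\le M$, and let the path $w$ be a Borel function of $y$. Consider, for admissible $v$,

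$$v_t=\mathbb E[D_t(v,w)\mid\mathcal G_t]\quad\text{on }I,\qquad v=U\quad\text{off }I.\tag{2.6}$$

A *subsolution* satisfies (2.6) with $\le$ on $I$, and a *supersolution* satisfies it with $\ge$ on $I$.

**Lemma 2.2.** *Suppose (H1) holds.*

1. *Equation (2.6) has a largest and a smallest solution. The largest dominates every subsolution. If a subsolution lies below a supersolution, some solution lies between them.*
2. *Let $\overline p^{\,\varepsilon}$ and $\underline p^{\,\varepsilon}$ be the largest and smallest equilibria. The first has a version defined on all continuous paths such that $\overline p^{\,\varepsilon}_t(\omega)\le\overline p^{\,\varepsilon}_t(\omega')$ whenever $\omega\le\omega'$ on $[\ell(t),t]$.*

*Proof.* See Appendix A.2.

Changing the signs of $p$, $y$, and $m_0$, and replacing $(f,g)$ by $(-f(t,-\cdot),-g(-\cdot))$, preserves (H1) and exchanges largest and smallest solutions. We refer to this as *symmetry*.

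## 3. Window Minimizers of the Potential

Let $F(t,\cdot)$ and $G$ be the primitives of $f(t,\cdot)$ and $g$ that vanish at zero. The potential is

$$J(q,w):=\tfrac12\|q\|_2^2-\int_0^TF(s,X_s^{q,w})\,ds-G(X_T^{q,w}).\tag{3.1}$$

It is coercive and weakly lower semicontinuous in $q\in L^2(\lambda)$, and its gradient is $q-D(q,w)$. Since $F(t,\cdot)$ and $G$ are convex with bounded Lipschitz derivatives,

$$|J(q,w)-J(q,w')|\le M\|w-w'\|_\infty,\tag{3.2}$$

$$\langle q-D(q,w),h\rangle-\tfrac L2\|h\|_1^2\ \le\ J(q+h,w)-J(q,w)\ \le\ \big\langle q+\tfrac12h-D(q,w),h\big\rangle,\tag{3.3}$$

$$J(q\vee q',w)+J(q\wedge q',w)\le J(q,w)+J(q',w).\tag{3.4}$$

For (3.4), note that $X^{q\wedge q',w}$ and $X^{q\vee q',w}$ enclose $X^{q,w}$ and $X^{q',w}$ and have the same sum.

**Definition 3.1 (Window minimizers).** A *window* is an interval $[\ell(b),b]$ with $b\in[0,T]$. A deterministic equilibrium $q$ is a *window minimizer* if $J(q,m_0)\le J(q',m_0)$ whenever $q'=q$ outside some window. The set of window minimizers is denoted by $\mathcal M(m_0)$.

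Every global minimizer of $J(\cdot,m_0)$ belongs to $\mathcal M(m_0)$, and under PR there are no other elements. If $\ell(t)=t$, every deterministic equilibrium belongs to $\mathcal M(m_0)$.

Call the window $[\ell(b),b]$ *full* if $\ell(s)>\ell(b)$ for all $s\in(b,T]$. Every window lies in a full one, because $\ell$ is continuous.

**Lemma 3.2.** *Suppose (H1) holds, and fix $m_0$.*

1. *Among the functions equal to $q\in L^2(\lambda)$ off an interval $I$, the potential $J(\cdot,m_0)$ has a largest minimizer $\mathsf M_Iq$. The map $\mathsf M_I$ is nondecreasing.*
2. *The set $\mathcal M(m_0)$ has a largest element $\overline q(m_0)$ and a smallest element $\underline q(m_0)$.*
3. *If $q\le D(q,m_0)$ and $q\le\mathsf M_Iq$ for every full window $I$, then $q\le\overline q(m_0)$.*

*Proof.* See Appendix B.

## 4. Optimality of Equilibria on a Window

Fix $\varepsilon>0$ and a window $I=[t_0,b]$ with $t_0=\ell(b)<b$. Put $B_s:=y_s-y_{t_0}$ for $s\ge t_0$. Decisions in $I$ have perfect recall of $B$, but they retain different parts of the path before $t_0$.

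Decisions after $b$ may also react to $B$. We will bound that reaction by a barrier term. For $R>0$, let $\tau_R:=\inf\{s\ge t_0:B_s\ge R\}$. In this section we study (2.6) with

$$w=\xi+\varepsilon y+K\mathbf 1_{\{\tau_R\le T\}},\tag{4.1}$$

where $K\ge0$ is a constant and $\xi$ is bounded and $\mathcal F_{t_0}^Y$-measurable. For $\alpha\in\mathbb R$, let $v^\alpha$ be the largest solution of (2.6) with $w-\alpha$ in place of $w$. It is nonincreasing in $\alpha$ by Lemma 2.2.

Without noise, $v^\alpha$ can jump as $\alpha$ varies. The next estimate shows that noise removes these jumps.

**Lemma 4.1.** *Under (H1), there is an almost surely finite random variable $\Gamma$ such that, for all $\alpha<\alpha'$,*

$$\|v^\alpha-v^{\alpha'}\|_1\le\Gamma\,(\alpha'-\alpha)\qquad\text{a.s.}$$

*Proof.* See Appendix C.1.

The family $(v^\alpha)$ is thus ordered and continuous. This yields minimality, although $J$ need not be convex.

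**Theorem 4.2.** *Suppose (H1) holds and $w$ has the form (4.1). The largest solution of (2.6) minimizes $\mathbb EJ(v,w)$ over all admissible $v$ equal to $U$ off $I$. If $K=0$, it is the only solution.*

*Proof.* See Appendix C.2.

**Corollary 4.3.** *Under (H0) and (H1), every equilibrium $p$ minimizes $\mathbb EJ(\cdot,m_0+\varepsilon y)$ among the admissible processes equal to $p$ on $[0,\ell(T))$. Under PR, the equilibrium is unique.*

*Proof.* See Appendix C.3.

The last assertion is the known uniqueness phenomenon of [10].

## 5. The Zero-Noise Limit

From now on, convergence of processes is in $L^1(\lambda\otimes\mathbb P)$. It implies convergence of the conditional means in expected supremum norm. Theorem 4.2 gives the first half of the limit.

**Proposition 5.1.** *Under (H0) and (H1), for every $m_0$,*

$$\big(\overline p^{\,\varepsilon}-\overline q(m_0)\big)^+\to0,\qquad\big(\underline q(m_0)-\underline p^{\,\varepsilon}\big)^+\to0\qquad\text{as }\varepsilon\to0.$$

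*Proof.* See Appendix D.1.

For the converse, we must show that contagion cannot remove a window minimizer. Such a minimizer may have much higher potential than the global one. However, an admissible deviation of small expected size cannot gain from this to first order, even if it is large on a rare event.

**Lemma 5.2.** *Suppose (H1) holds and $q\in\mathcal M(m_0)$. For every $\gamma>0$ there is $r_\gamma>0$ such that*

$$\mathbb EJ(q-v,m_0)\ge J(q,m_0)-\tfrac\gamma2\,\mathbb E\|v\|_1$$

*for all admissible $v$ with $0\le v\le2M$ and $\mathbb E\|v\|_1\le r_\gamma$.*

*Proof.* See Appendix D.2.

**Proposition 5.3.** *Suppose (H1) holds. Let $m_0^-<m_0<m_0^+$ and $q^\pm\in\mathcal M(m_0^\pm)$. Then (2.5) has subsolutions $p^{\varepsilon,-}\le q^-$ and supersolutions $p^{\varepsilon,+}\ge q^+$ such that $p^{\varepsilon,\pm}\to q^\pm$ as $\varepsilon\to0$.*

*Proof.* See Appendix D.3.

The two propositions combine into the main result.

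**Theorem 5.4.** *Suppose (H0) and (H1) hold. There is an at most countable set $\mathcal N\subset\mathbb R$ such that, for $m_0\notin\mathcal N$,*

$$\overline p^{\,\varepsilon}\to\overline q(m_0),\qquad\underline p^{\,\varepsilon}\to\underline q(m_0)\qquad\text{as }\varepsilon\to0.$$

*For these $m_0$, the diameter of the equilibrium set tends to zero if and only if $\mathcal M(m_0)$ has one element. In that case, all equilibria converge to the unique global minimizer of $J(\cdot,m_0)$.*

*Proof.* See Appendix D.4.

In particular, under the information structure $\sigma(y_t)$ of [21] and for $m_0\notin\mathcal N$, the limits are the largest and smallest deterministic equilibria. If these differ, the game has several equilibria for all small $\varepsilon$.

## 6. Critical Recall for Terminal Coupling

### 6.1. The survival threshold

Let $f=0$. The deterministic equilibria are then the constants $g(z)$ with

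$$z=m_0+\Lambda g(z).\tag{6.1}$$

A solution $z$ is *stable* if $g$ has Lipschitz constant less than $1/\Lambda$ on a neighborhood of $z$. It *survives* if there are equilibria $p^\varepsilon$ with $p^\varepsilon\to g(z)$ as $\varepsilon\to0$. Define

$$\mathcal C(z):=\sup_{d\ne0}\frac{2\,[G(z+d)-G(z)-g(z)d]}{d^2},\qquad\Lambda_\ell:=\max_{b\le T}\lambda([\ell(b),b]).\tag{6.2}$$

**Theorem 6.1.** *Suppose (H0) and (H1) hold with $f=0$, and let $z$ solve (6.1).*

1. *The constant $g(z)$ is a window minimizer if and only if $\Lambda_\ell\,\mathcal C(z)\le1$.*
2. *If $z$ is stable and $\Lambda_\ell\,\mathcal C(z)<1$, then $z$ survives.*
3. *If $\lambda([\ell(T),T])\,\mathcal C(z)>1$, no sequence of equilibria with $\varepsilon_n\to0$ converges to $g(z)$.*

*Proof.* See Appendix E.1.

For a sliding window, $\Lambda_\ell=\lambda([T-\delta,T])$. Parts 2 and 3 then decide the fate of every stable equilibrium except at equality. When $a=0$, the critical length is $1/\mathcal C(z)$.

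### 6.2. An explicit example

Consider

$$f=0,\qquad g(z)=\max\{-1,\min\{1,z/r\}\},\qquad0<r<\Lambda.\tag{6.3}$$

For $a=0$ and PR, equation (2.5) is the reduced system of [8] after changes of time and sign.

**Corollary 6.2.** *In the game (6.3), let $a=0$ and $0<m_0<T-r$, and take a sliding window of length $\delta$.*

1. *If $\delta>T-m_0$, all equilibria converge to $1$ as $\varepsilon\to0$.*
2. *If $\delta<T-m_0$, then $\overline p^{\,\varepsilon}\to1$ and $\underline p^{\,\varepsilon}\to-1$.*

*Proof.* See Appendix E.2.

When $m_0$ is small, the banks must therefore remember almost the whole history for selection to occur.

**Corollary 6.3.** *Fix $T$, $a$, and $\ell$. The equilibrium is unique for every $\varepsilon>0$, every $m_0$, and all costs satisfying (H0) and (H1) if and only if $\ell\equiv0$. If $\ell(T)>0$, the game (6.3) with $m_0=0$ has at least two equilibria for all small $\varepsilon$.*

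*Proof.* See Appendix E.2.

**Remark 6.4.** The set $\mathcal N$ in Theorem 5.4 cannot be omitted. In (6.3) with PR and $m_0=0$, uniqueness and symmetry give $\mathbb E\,\overline p^{\,\varepsilon}_t=0$, whereas $\overline q(0)=1$. The random limit at this point is the subject of [8].

## 7. Conclusion

In the scalar model with complementarities, common noise enforces minimality of the potential only on time intervals that the agents can remember. For all but countably many initial means, the extremal equilibria converge to the extremal window minimizers. With terminal coupling and sliding windows, this gives an explicit critical recall for each stable equilibrium.

The proofs rely on the order structure in (H1) and on an exogenous Brownian signal. We have not determined whether unstable equilibria survive below their threshold. We also do not claim exact uniqueness at small positive noise when recall is imperfect but above the critical length; Corollary 6.2 shows only that the equilibrium set shrinks to a point.

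## Appendix A. Proofs for the Equivalent Formulation

### A.1. Proof of Proposition 2.1

Write $x=\chi+\zeta$, where $\chi_0=m_0$ and $d\chi_t=[a(m_t-\chi_t)+u_t]dt+\varepsilon dy_t$. The process $\chi$ is $\mathbb F^Y$-adapted, while $\zeta$ is centered and independent of $y$. Consistency is therefore equivalent to $m=\chi$ and $\mu_t=\nu_t^{m_t}$. The identity $m=\chi$ means that $m_t=m_0+\int_0^tu_sds+\varepsilon y_t$.

For fixed $\mu$, the cost (2.2) is convex in $u$. Convexity and quadratic growth give linear growth of $\partial_x\mathsf c$ and $\partial_x\mathsf c_T$, so we may differentiate under the expectation. An admissible direction $h$ changes $x_s$ by $\int_0^se^{-a(s-t)}h_tdt$. At a consistent pair, averaging over $\zeta$ gives the first variation

$$\mathbb E\int_0^Th_t\Big[u_t-e^{at}\Big(\int_t^Tf(s,m_s)\,ds+g(m_T)\Big)\Big]dt.$$

It vanishes for all admissible $h$ exactly when (2.5) holds. ∎

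### A.2. Proof of Lemma 2.2

For a continuous path $\omega$, define

$$(\Pi_t\omega)_s:=\frac{s}{\ell(t)}\,\omega_{\ell(t)}\quad\text{if }s<\ell(t),\qquad(\Pi_t\omega)_s:=\omega_{s\wedge t}\quad\text{if }s\ge\ell(t).$$

The process $y-\Pi_ty$ consists of a Brownian bridge on $[0,\ell(t)]$ and the increments after $t$, so it is independent of $\mathcal G_t$. For bounded Borel $\Phi$, the formula

$$\mathsf E_t\Phi(\omega):=\mathbb E\,\Phi(\Pi_t\omega+y-\Pi_ty)$$

thus gives a version of $\mathbb E[\Phi(y)\mid\mathcal G_t]$ that is jointly Borel in $(t,\omega)$.

Let $(\mathcal Tv)_t:=\mathsf E_tD_t(v,w)$ on $I$ and $\mathcal Tv:=U$ off $I$. This map preserves order and bounded pointwise limits. Start from the function equal to $M$ on $I$ and to $U$ off $I$. Its iterates decrease to a fixed point, and by induction they dominate every subsolution. This version of the largest solution satisfies (2.6) almost surely for each $t$.

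Starting from $-M$ gives the smallest solution. The iterates of a subsolution increase and remain below any supersolution that dominates it. This proves part 1.

If $\omega\le\omega'$ on $[\ell(t),t]$, then $\Pi_t\omega\le\Pi_t\omega'$ on $[0,T]$. For $I=[0,T]$ and $w=m_0+\varepsilon y$, the property in part 2 therefore passes from each iterate to the next, and then to the limit. ∎

## Appendix B. Proof of Lemma 3.2

We omit the argument $m_0$.

*Step 1: the map $\mathsf M_I$.* Minimizers exist by the direct method. Each minimizer $\hat q$ satisfies $\hat q=D(\hat q)$ on $I$, so it is bounded by $M$ there. The set of minimizers is closed under maxima by (3.4), and under increasing limits. It therefore has a largest element.

Let $q\le q'$, $\hat q=\mathsf M_Iq$, and $\hat q'=\mathsf M_Iq'$. Since $\hat q\wedge\hat q'=q$ off $I$, we have $J(\hat q\wedge\hat q')\ge J(\hat q)$. By (3.4), $J(\hat q\vee\hat q')\le J(\hat q')$. As $\hat q\vee\hat q'=q'$ off $I$, maximality gives $\hat q\le\hat q'$.

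*Step 2: a largest candidate.* Let $\mathcal S$ be the set of functions satisfying the hypotheses of part 3. It contains $\mathcal M(m_0)\ne\emptyset$, and its elements are at most $M$. Its essential supremum $q^*$ belongs to $\mathcal S$, because $D$ and $\mathsf M_I$ are nondecreasing.

Put $q':=D(q^*)\ge q^*$. Then $q'\le D(q')$. For a full window $I$, we have $\mathsf M_Iq'\ge\mathsf M_Iq^*\ge q^*$, and hence $\mathsf M_Iq'=D(\mathsf M_Iq')\ge q'$ on $I$. Thus $q'\in\mathcal S$, which gives $q^*=D(q^*)$.

*Step 3: minimality on windows.* Fix a full window $I$ and now put $q':=\mathsf M_Iq^*\ge q^*$. We have $q'=D(q')$ on $I$ and $q'=D(q^*)\le D(q')$ off $I$.

Let $I'$ be any full window and $\hat q:=\mathsf M_{I'}q'$. Then $\hat q\ge q^*$, so $\hat q\wedge q'=q^*$ off $I$. Hence $J(\hat q\wedge q')\ge J(q')$, and (3.4) gives $J(\hat q\vee q')\le J(\hat q)$. Since $\hat q\vee q'=q'$ off $I'$, maximality gives $q'\le\hat q$.

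Thus $q'\in\mathcal S$, and $q^*=\mathsf M_Iq^*$. It follows that $q^*\in\mathcal M(m_0)$ and that $q^*$ dominates $\mathcal S$. Symmetry gives the smallest element. ∎

## Appendix C. Proofs for Optimality on a Window

### C.1. Proof of Lemma 4.1

Let $Z$ be the path of $y$ on $[0,t_0]$, and let $(\mathcal B_s)$ be the filtration of $B$. Then $Z$ and $B$ are independent, and

$$\mathcal G_s=\sigma(y_r:\ell(s)\le r\le t_0)\vee\mathcal B_s,\qquad s\in I.\tag{C.1}$$

Write $v=v^\alpha\ge v'=v^{\alpha'}$, using the versions from Appendix A.2. Define

$$e_t:=\operatorname*{ess\,sup}_Z\,(v_t-v_t')(Z,B),\qquad\gamma_t:=\alpha'-\alpha+\int_{t_0}^te\,d\lambda.$$

The essential supremum is a limit of $L^k$ norms with respect to the law of $Z$. Hence $e$ is jointly measurable and $(\mathcal B_t)$-adapted.

*Step 1: reflection.* Fix $t\in[t_0,b)$. Put $\beta:=\gamma_t/(2\varepsilon)$, $\kappa:=Me^{aT}/\varepsilon$, and

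$$N_s:=\beta+\kappa(s-t)-(B_s-B_t),\qquad\tau:=\inf\{s\ge t:N_s=0\}\wedge b.$$

Set $\widetilde B_s:=B_s$ for $s\le t$, and $\widetilde B_s:=B_s-2(B_{s\wedge\tau}-B_t)$ for $s\ge t$. This is a Brownian motion independent of $Z$. It generates $(\mathcal B_s)$, since up to $\tau$ we have $N_s=\beta+\kappa(s-t)+\widetilde B_s-\widetilde B_t$.

Let $\widetilde v$ and $\widetilde w$ be $v$ and $w$ evaluated at $(Z,\widetilde B)$. By (C.1), $\widetilde v$ is admissible and solves (2.6) with input $\widetilde w-\alpha$. Also $\widetilde v=v$ on $[0,t]$.

Define

$$S:=\{\tau<b\}\cap\Big(\{\tau_R\le t\}\cup\Big\{\max_{[t,\tau]}\widetilde B<R\Big\}\Big).$$

On $S$ we have $\widetilde B\le B$ after $\tau$, so $\widetilde B$ reaches $R$ only if $B$ does. The definition of $\tau$ then gives, on $S$,

$$w_s-\widetilde w_s\ge\gamma_t+2M\lambda([t,\tau]),\qquad s\ge\tau.\tag{C.2}$$

*Step 2: comparison after $\tau$.* For $s\in I$, the event $S\cap\{\tau\le s\}$ belongs to $\mathcal B_s\subset\mathcal G_s$. Define an admissible process by $u_s:=v_s'\vee\widetilde v_s$ on this event, and $u_s:=v_s'$ otherwise.

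The integral of $\widetilde v-u$ against $\lambda$ is at most $\int_{t_0}^te\,d\lambda$ over $[t_0,t]$, and at most $2M\lambda([t,\tau])$ over $[t,\tau]$. On $S$, the integrand is nonpositive after $\tau$. Thus (C.2) gives, on $S$,

$$X_s^{u,w-\alpha'}\ge X_s^{\widetilde v,\widetilde w-\alpha},\qquad s\ge\tau.\tag{C.3}$$

Since $D_s$ involves the state only at times in $[s,T]$, we obtain $\mathbb E[D_s(u,w-\alpha')\mid\mathcal G_s]\ge\widetilde v_s$ on $S\cap\{\tau\le s\}$. This conditional expectation is also at least $v_s'$, because $u\ge v'$. Hence $u$ is a subsolution for the input $w-\alpha'$, and maximality gives $u=v'$.

Now (C.3) implies

$$D_t(\widetilde v,\widetilde w-\alpha)-D_t(v',w-\alpha')\le2M\mathbf 1_{S^c}+2\|f\|_\infty(\tau-t).$$

The right-hand side depends only on $B$. Conditioning on $\mathcal G_t$ and using $\widetilde v_t=v_t$ yields

$$e_t\le2M\,\mathbb P(S^c\mid\mathcal B_t)+2\|f\|_\infty\,\mathbb E[\tau-t\mid\mathcal B_t].\tag{C.4}$$

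*Step 3: failure of the coupling.* Given $\mathcal B_t$, the process $N$ is a Brownian motion with drift $\kappa$ started at $\beta$. The time $\theta$ such a process needs to reach zero is infinite with probability $1-e^{-2\kappa\beta}$. On $(0,\infty)$ it has density $\beta(2\pi r^3)^{-1/2}e^{-(\beta+\kappa r)^2/(2r)}$ [14, Section 3.5.C]. Hence

$$\mathbb P(\theta\ge r\mid\mathcal B_t)\le\beta\,(2\kappa+r^{-1/2}).$$

Taking $r=b-t$ bounds $\mathbb P(\tau=b\mid\mathcal B_t)$. Integration gives $\mathbb E[\tau-t\mid\mathcal B_t]\le2\beta(\kappa T+\sqrt T)$.

On $\{t<\tau_R\}$, put $d:=R-B_t>0$. If $\widetilde B$ reaches $R$ during $[t,\tau]$, then $N$ enters $[d,\infty)$ before reaching zero. Optional stopping of the martingale $1-e^{-2\kappa N}$ bounds the conditional probability of this event by

$$\frac{1-e^{-2\kappa\beta}}{1-e^{-2\kappa d}}\le\beta\Big(2\kappa+\frac1d\Big).$$

Substitution in (C.4) gives

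$$e_t\le k_t\gamma_t,\qquad k_t:=C\Big(\frac1{\sqrt{b-t}}+\frac{\mathbf 1_{\{t<\tau_R\}}}{R-B_t}\Big),\tag{C.5}$$

where $C$ depends on $\varepsilon$ and the data, but not on $t$, $\alpha$, or $\alpha'$.

*Step 4: Gronwall's inequality.* Let $s=t-t_0>0$, and let $\varphi_s$ be the centered Gaussian density with variance $s$. By the reflection principle, $R-B_t$ has on $\{t<\tau_R\}$ the density

$$\varphi_s(R-d)\big(1-e^{-2Rd/s}\big)\le\frac{2Rd}{s}\,\varphi_s(R-d),\qquad d>0.$$

The second fraction in $k_t$ therefore has expectation at most $2R/(t-t_0)$. Near $t_0$ it is bounded pathwise, by continuity of $B$. Thus $\Gamma:=\exp\int_Ik\,d\lambda$ is almost surely finite.

By Fubini's theorem, (C.5) holds for almost every $t$, almost surely. Gronwall's inequality gives $\|v-v'\|_1\le\gamma_b\le\Gamma(\alpha'-\alpha)$. ∎

### C.2. Proof of Theorem 4.2

Write $\mathcal J(v):=\mathbb EJ(v,w)$, and fix an admissible $u$ equal to $U$ off $I$.

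*Step 1: raising a competitor.* For $\alpha\ge0$, set $u^\alpha:=u\vee v^\alpha$. Let $0\le\alpha<\alpha'$ and $h:=u^\alpha-u^{\alpha'}$. Then $h$ is admissible and $0\le h\le v^\alpha-v^{\alpha'}$. Where $h_t>0$,

$$u_t^\alpha=v_t^\alpha=\mathbb E[D_t(v^\alpha,w-\alpha)\mid\mathcal G_t]\le\mathbb E[D_t(u^\alpha,w)\mid\mathcal G_t].$$

The lower bound in (3.3), applied at $u^\alpha$ in the direction $-h$, gives

$$\mathcal J(u^\alpha)\le\mathcal J(u^{\alpha'})+\tfrac L2\,\mathbb E\|h\|_1^2.$$

Sum this over a partition of $[0,A]$ with mesh $\eta$. The norms $\|h\|_1$ add up to at most $2M\Lambda$. By Lemma 4.1, the total error is at most $LM\Lambda\,\mathbb E[\min\{\Gamma\eta,2M\Lambda\}]$, which vanishes as $\eta\to0$. Hence $\mathcal J(u\vee v^0)\le\mathcal J(u\vee v^A)$.

As $A\to\infty$, $v^A$ converges boundedly to the function $v^\infty$ given by $U$ off $I$ and by

$$v_t^\infty=\int_t^Tf(s,-\infty)\,ds+g(-\infty)\le D_t(u,w),\qquad t\in I.$$

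The upper bound in (3.3), with $h=(v^\infty-u)^+$, gives $\mathcal J(u\vee v^\infty)\le\mathcal J(u)$. Therefore

$$\mathcal J(u\vee v^0)\le\mathcal J(u).\tag{C.6}$$

*Step 2: lowering a competitor.* For $\alpha\le0$, the processes $v^\alpha$ are supersolutions for the input $w$, and Lemma 4.1 applies to them too. Repeat Step 1 with $u\wedge v^\alpha$ and $\alpha\to-\infty$. This gives $\mathcal J(u\wedge v^0)\le\mathcal J(u)$ for every competitor $u$. Apply it to the competitor $u\vee v^0$ and use (C.6):

$$\mathcal J(v^0)\le\mathcal J(u\vee v^0)\le\mathcal J(u).$$

*Step 3: uniqueness for $K=0$.* The form (4.1) is now preserved by symmetry. Thus the smallest solution $\underline v^\alpha$, like $v^\alpha$, minimizes $\mathbb EJ(\cdot,w-\alpha)$ and is continuous in $\alpha$ in $L^1(\lambda\otimes\mathbb P)$.

The minimal value $V(\alpha)$ is Lipschitz by (3.2). If $v$ is a minimizer at $\alpha$, then $\alpha'\mapsto\mathbb EJ(v,w-\alpha')$ touches $V$ from above at $\alpha$. At every point of differentiability of $V$, it follows that

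$$\mathbb ED_0(v^\alpha,w-\alpha)=V'(\alpha)=\mathbb ED_0(\underline v^\alpha,w-\alpha).$$

By (H1), the difference $D_t(v^\alpha,w-\alpha)-D_t(\underline v^\alpha,w-\alpha)$ is nonnegative and nonincreasing in $t$. It therefore vanishes almost surely, and $v^\alpha=\underline v^\alpha$. This holds for almost every $\alpha$, and continuity extends it to $\alpha=0$. ∎

### C.3. Proof of Corollary 4.3

We may assume $t_0=\ell(T)<T$. Take $I=[t_0,T]$, $U=0$, $K=0$, and $\xi=m_0+\int_0^{t_0}p\,d\lambda$. Then $p\mathbf 1_I$ solves (2.6). The potential of this window problem differs from the original one by terms that do not depend on the control in $I$. Theorem 4.2 gives the first claim. Under PR, $t_0=0$ and (2.6) coincides with (2.5), which gives uniqueness. ∎

## Appendix D. Proofs for the Zero-Noise Limit

### D.1. Proof of Proposition 5.1

By symmetry, it suffices to treat $p^\varepsilon:=\overline p^{\,\varepsilon}$.

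*Step 1: the least asymptotic upper bound.* Let $\mathcal A$ be the set of deterministic $U$ with $|U|\le M$ and $(p^\varepsilon-U)^+\to0$. It contains $M$ and is closed under minima and $L^1$ limits. Hence it has a least element, which we denote by $U$.

By (2.4) and (2.5), $D(U,m_0)\in\mathcal A$, so $U\le D(U,m_0)$. Fix a full window $I=[t_0,b]$ with $t_0<b$, and put $\widehat U:=\mathsf M_IU$. We show that $\widehat U\in\mathcal A$. This gives $U\le\mathsf M_IU$, and Lemma 3.2 then gives $U\le\overline q(m_0)$, as required.

*Step 2: decisions after the window.* Fix $R>0$. For $s>b$ we have $\ell(s)>t_0\ge0$, so

$$\pi_s:=\mathbb P\big(y\ge2R\text{ on }[\ell(s),s]\big)>0.$$

Let $p_s^\varepsilon(2R)$ be the value of $p_s^\varepsilon$ at the constant path $2R$. Lemma 2.2 gives $\pi_s(p_s^\varepsilon(2R)-U_s)^+\le\mathbb E(p_s^\varepsilon-U_s)^+$. For every $\theta>0$, therefore,

$$\eta_\varepsilon:=\int_b^T(p_s^\varepsilon(2R)-U_s)^+\lambda(ds)\le2M\lambda\{s>b:\pi_s<\theta\}+\theta^{-1}\mathbb E\|(p^\varepsilon-U)^+\|_1.$$

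Letting $\varepsilon\to0$ and then $\theta\to0$ shows that $\eta_\varepsilon\to0$.

*Step 3: comparison with a window problem.* Define $w$ by (4.1), with $K:=2M\Lambda$ and

$$\xi:=m_0+\int_0^{t_0}(p^\varepsilon-U)^+d\lambda+\eta_\varepsilon+K\mathbf 1_{\{y_{t_0}>R\}}.$$

If $y_{t_0}\le R$ and $\tau_R>T$, then $y\le2R$ on $[t_0,T]$, and so $p_s^\varepsilon\le p_s^\varepsilon(2R)$ for $s>b$. Consequently, in all cases,

$$\int_{[0,T]\setminus I}(p^\varepsilon-U)^+d\lambda\le w-m_0-\varepsilon y.$$

The process equal to $p^\varepsilon$ on $I$ and to $U$ off $I$ is thus a subsolution of (2.6). Hence $p^\varepsilon\le v$ on $I$, where $v$ is the largest solution. Moreover,

$$\limsup_{\varepsilon\to0}\mathbb E\|w-m_0\|_\infty\le2K\,\mathbb P\Big(\max_{[0,T]}y\ge R\Big).\tag{D.1}$$

*Step 4: passage to the limit.* Theorem 4.2 gives $\mathbb EJ(v,w)\le\mathbb EJ(v\wedge\widehat U,w)$. By (3.4), $\mathbb EJ(v\vee\widehat U,w)\le\mathbb EJ(\widehat U,w)$. With (3.2), this becomes

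$$\mathbb E\big[J(v\vee\widehat U,m_0)-J(\widehat U,m_0)\big]\le2M\,\mathbb E\|w-m_0\|_\infty.\tag{D.2}$$

The bracket is nonnegative by the definition of $\widehat U$.

For $\theta>0$, consider the functions $q$ with $\widehat U\le q\le M$, $q=U$ off $I$, and $\int(q-\widehat U)\,d\lambda\ge\theta$. They form a weakly compact set. It contains no minimizer, because $\widehat U$ is the largest one. Hence $J(q,m_0)\ge J(\widehat U,m_0)+c_\theta$ on this set, for some $c_\theta>0$ independent of $R$ and $\varepsilon$.

Markov's inequality, (D.1), and (D.2) now give

$$\limsup_{\varepsilon\to0}\mathbb P\Big(\int_I(p^\varepsilon-\widehat U)^+d\lambda\ge\theta\Big)\le\frac{4MK}{c_\theta}\,\mathbb P\Big(\max_{[0,T]}y\ge R\Big).$$

Let $R\to\infty$. Since the processes are bounded and $\widehat U=U$ off $I$, we obtain $\widehat U\in\mathcal A$. ∎

### D.2. Proof of Lemma 5.2

We omit the argument $m_0$. Put $r:=\mathbb E\|v\|_1$ and

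$$\Delta(v):=\iint_{\{s<\ell(t)\}}v_sv_t\,\lambda(ds)\lambda(dt).$$

*Step 1: a pathwise bound.* Fix a realization of $v$. By continuity, there is $b$ with $\int_0^{\ell(b)}v\,d\lambda=\int_b^Tv\,d\lambda$. The product of these two integrals is at most $\Delta(v)$. Let $v'$ and $v''$ be the parts of $v$ on and off $[\ell(b),b]$. Then $\|v''\|_1\le2\sqrt{\Delta(v)}$.

Since $q$ is a window minimizer, $J(q)\le J(q-v')$. The upper bound in (3.3) at $q-v$, together with $q=D(q)$ and (2.4), gives

$$J(q-v')-J(q-v)\le\langle D(q)-D(q-v),v''\rangle\le L\|v\|_1\|v''\|_1.$$

Take expectations and use the Cauchy–Schwarz inequality and $\|v\|_1\le2M\Lambda$. We obtain

$$J(q)-\mathbb EJ(q-v)\le2L\big(2M\Lambda\,r\,\mathbb E\Delta(v)\big)^{1/2}.\tag{D.3}$$

*Step 2: decorrelation between windows.* We use the two-function form of Nelson's hypercontractivity theorem [17]. If $(Y,Y')$ is a Gaussian pair with correlation in $[0,\rho]$, then for nonnegative Borel $\phi,\psi$,

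$$\mathbb E[\phi(Y)\psi(Y')]\le\|\phi(Y)\|_{L^{1+\rho}}\|\psi(Y')\|_{L^{1+\rho}}.$$

Fix $\rho\in(0,1)$ and let $0<s\le\rho^2\ell(t)$. The variable $v_s$ depends on $y$ up to time $s$, and $v_t$ depends on $y$ from time $\ell(t)$ on. The Markov property gives

$$\mathbb E[v_sv_t]=\mathbb E\big[\mathbb E[v_s\mid y_s]\;\mathbb E[v_t\mid y_{\ell(t)}]\big].$$

The correlation of $y_s$ and $y_{\ell(t)}$ is $\sqrt{s/\ell(t)}\le\rho$. Since $0\le v\le2M$, Nelson's inequality yields

$$\mathbb E[v_sv_t]\le(2M)^{2\rho/(1+\rho)}\big(\mathbb Ev_s\,\mathbb Ev_t\big)^{1/(1+\rho)}.$$

By Jensen's inequality in time, these pairs contribute at most $C_\rho r^{2/(1+\rho)}$ to $\mathbb E\Delta(v)$. For $\rho^2\ell(t)<s<\ell(t)$, use $\mathbb E[v_sv_t]\le2M\mathbb Ev_t$. Altogether,

$$\mathbb E\Delta(v)\le C_\rho\,r^{2/(1+\rho)}+2MTe^{aT}(1-\rho^2)\,r,$$

where $C_\rho$ does not depend on $v$. Choose $\rho$ close to one and then $r_\gamma$ small. Because $2/(1+\rho)>1$, the right-hand side of (D.3) is then at most $\gamma r/2$ for $r\le r_\gamma$. ∎

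### D.3. Proof of Proposition 5.3

By symmetry, it suffices to construct the subsolutions. Write $q=q^-$, $w=m_0^-+\varepsilon y$, and $\bar\varepsilon:=\varepsilon\,\mathbb E\|y\|_\infty$. Fix $0<\gamma\le(m_0-m_0^-)/\Lambda$, and define

$$u^0:=q,\qquad u_t^{n+1}:=q_t\wedge\big(\gamma+\mathbb E[D_t(u^n,w)\mid\mathcal G_t]\big).$$

These admissible processes decrease in $n$ and lie in $[-M,M]$. Put $r_n:=\mathbb E\|q-u^n\|_1$.

*Step 1: the potential decreases.* Let $h:=u^n-u^{n+1}$. Where $h_t>0$, we have $u_t^{n+1}<q_t$, so $\mathbb E[D_t(u^n,w)\mid\mathcal G_t]=u_t^{n+1}-\gamma$. The upper bound in (3.3) gives

$$\mathbb E\big[J(u^{n+1},w)-J(u^n,w)\big]\le\mathbb E\big\langle-\tfrac12h-\gamma,h\big\rangle\le-\gamma\,\mathbb E\|h\|_1.$$

Summing and using (3.2),

$$\mathbb EJ(u^n,m_0^-)-J(q,m_0^-)+\gamma r_n\le2M\bar\varepsilon.$$

Lemma 5.2, applied at $m_0^-$, therefore gives

$$r_n\le r_\gamma\quad\Longrightarrow\quad r_n\le4M\bar\varepsilon/\gamma.\tag{D.4}$$

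*Step 2: the iterates stay close to $q$.* From $q=D(q,m_0^-)$ and (2.4), we get $r_{n+1}\le L\Lambda(r_n+\bar\varepsilon)$. Take $\varepsilon$ so small that $L\Lambda(4M/\gamma+1)\bar\varepsilon\le r_\gamma$. Since $r_0=0$, induction with (D.4) gives $r_n\le4M\bar\varepsilon/\gamma$ for all $n$.

The limit $u$ of the iterates satisfies $u_t-\gamma\le\mathbb E[D_t(u,w)\mid\mathcal G_t]$. The choice of $\gamma$ gives $X^{u,w}\le X^{u-\gamma,\,m_0+\varepsilon y}$. Hence $u-\gamma\le q$ is a subsolution of (2.5), and

$$\mathbb E\|q-(u-\gamma)\|_1\le4M\bar\varepsilon/\gamma+\gamma\Lambda.$$

Let $\gamma\to0$ sufficiently slowly as $\varepsilon\to0$. For the remaining values of $\varepsilon$, use the subsolution $-M$. ∎

### D.4. Proof of Theorem 5.4

Let $m_0^-<m_0$. Since $\overline p^{\,\varepsilon}$ dominates every subsolution, Propositions 5.1 and 5.3 give

$$\big(\overline p^{\,\varepsilon}-\overline q(m_0)\big)^+\to0,\qquad\big(\overline q(m_0^-)-\overline p^{\,\varepsilon}\big)^+\to0.$$

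It follows that $\overline q(m_0^-)\le\overline q(m_0)$ and

$$\limsup_{\varepsilon\to0}\mathbb E\|\overline p^{\,\varepsilon}-\overline q(m_0)\|_1\le\int\overline q(m_0)\,d\lambda-\int\overline q(m_0^-)\,d\lambda.$$

The map $m_0\mapsto\int\overline q(m_0)\,d\lambda$ is nondecreasing, so it is continuous outside a countable set. At a continuity point, let $m_0^-\uparrow m_0$. Symmetry treats $\underline p^{\,\varepsilon}$.

The diameter of the equilibrium set is $\mathbb E\|\overline p^{\,\varepsilon}-\underline p^{\,\varepsilon}\|_1$, which tends to $\|\overline q(m_0)-\underline q(m_0)\|_1$. The last claim holds because $\mathcal M(m_0)$ contains every global minimizer. ∎

## Appendix E. Proofs for Terminal Coupling

### E.1. Proof of Theorem 6.1

*Part 1.* Let $q=g(z)$, let $h$ be supported in an interval $I$ of positive length, and put $d:=\int h\,d\lambda$. Then

$$J(q+h,m_0)-J(q,m_0)=\tfrac12\|h\|_2^2-[G(z+d)-G(z)-g(z)d].$$

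For given $d$, the least value of $\|h\|_2^2$ is $d^2/\lambda(I)$. Thus $q$ is optimal against changes on $I$ if and only if $\lambda(I)\,\mathcal C(z)\le1$.

*Part 2.* Choose $d_0>0$ and $L_0<1/\Lambda$ such that $g$ is $L_0$-Lipschitz on $[z-2d_0,z+2d_0]$. Consider the quotient in (6.2) at a point $z'$ with $|z'-z|\le d_0$. For $|d|\le d_0$, it is at most $L_0$. For $|d|\ge d_0$, it is $(4L/d_0)$-Lipschitz in $z'$. Hence

$$\mathcal C(z')\le\max\{L_0,\ \mathcal C(z)+4L|z'-z|/d_0\},$$

and $\Lambda_\ell\,\mathcal C(z\pm\eta)<1$ for small $\eta>0$.

Put $m_0^\pm:=z\pm\eta-\Lambda g(z\pm\eta)$. Stability gives $m_0^-<m_0<m_0^+$, and part 1 gives $g(z\pm\eta)\in\mathcal M(m_0^\pm)$. The subsolution and supersolution from Proposition 5.3 are ordered, because $g(z-\eta)\le g(z+\eta)$.

By Lemma 2.2, an equilibrium $p^\varepsilon$ lies between them. It satisfies $\limsup_{\varepsilon\to0}\mathbb E\|p^\varepsilon-g(z)\|_1\le2L\Lambda\eta$. Let $\eta\to0$ sufficiently slowly.

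*Part 3.* Suppose that equilibria $p^n$ with $\varepsilon_n\to0$ converge to $q=g(z)$. They are bounded, so they also converge in $L^2$. Let $h$ be deterministic and supported in $[\ell(T),T]$. Corollary 4.3 gives

$$\mathbb EJ(p^n,m_0+\varepsilon_ny)\le\mathbb EJ(p^n+h,m_0+\varepsilon_ny).$$

In the limit, $J(q,m_0)\le J(q+h,m_0)$. The calculation in part 1 then gives $\lambda([\ell(T),T])\,\mathcal C(z)\le1$. ∎

### E.2. Proofs of Corollaries 6.2 and 6.3

For (6.3), we have $G(z)=z^2/(2r)$ if $|z|\le r$, and $G(z)=|z|-r/2$ otherwise. If $|z|<r$, then $\mathcal C(z)=1/r$, since $g$ is $(1/r)$-Lipschitz and has slope $1/r$ near $z$.

Let $z>r$ and $z'=z+d$. The quotient in (6.2) vanishes for $z'\ge r$, and otherwise equals

$$\frac{(r-z')^2}{r(z-z')^2}\quad\text{if }|z'|\le r,\qquad\frac{4|z'|}{(z+|z'|)^2}\quad\text{if }z'\le-r.$$

The first expression is largest at $z'=-r$, where it agrees with the second. The second has maximum $1/z$, attained at $z'=-z$. By symmetry, $\mathcal C(z)=1/|z|$ for $|z|>r$.

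In Corollary 6.2, the solutions of (6.1) are $m_0+T$, $m_0-T$, and $-rm_0/(T-r)$. Their values of $1/\mathcal C$ are $T+m_0$, $T-m_0$, and $r$, respectively, with $r<T-m_0$.

If $\delta>T-m_0$, then $\mathcal M(m_0)=\{1\}$, and Proposition 5.1 gives the first claim. If $\delta<T-m_0$, the stable solutions $m_0\pm T$ both survive by Theorem 6.1. Since every equilibrium lies in $[-1,1]$, the second claim follows.

In Corollary 6.3, uniqueness under PR is Corollary 4.3. If $\ell(T)>0$, no window equals $[0,T]$, so $\Lambda_\ell<\Lambda$. For $m_0=0$, the solutions $z=\pm\Lambda$ of (6.1) are stable and have $\mathcal C(z)=1/\Lambda$. Both survive by Theorem 6.1. ∎
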